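# The Range of the Minimal Variance of an $n+m$ Hyperbolic PDE–SDE System over All In-Domain Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controllable linear Stochastic Differential Equation (SDE) with constant additive noise, actuated through an $n+m$ hyperbolic Partial Differential Equation (PDE). The cost is a long-run average of the variance of the SDE state, plus a penalty on the signal entering the SDE. The penalty may be dropped under full actuation. For fixed transport velocities, we determine up to closure the set of optimal costs obtained as the in-domain couplings vary. It is the set of costs of a finite-dimensional bilinear control problem in the space variable, in which a delay matrix is constrained to be majorized by the transport times. When the SDE does not feed back into the PDE and the noise is scalar, this range is the whole interval between the costs of the fastest and slowest delays. For vector noise, a rank condition decides whether each endpoint can be approached. We compute the range for scalar drifts and for an isotropically forced oscillator, where it is given by elliptic integrals.

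## 1. Introduction

A controller that acts on a noisy plant through a hyperbolic PDE cannot react to a disturbance before its signal has crossed the domain. Some variance is therefore unavoidable. For a single input delay this loss is classical [4], and it has been studied recently for covariance steering [3] and for a PDE with one channel in each direction [2]. Parabolic actuation is considered in [5, 6].

Velho, Auriol, Boussaada and Bonalli [1] treat a PDE with $m$ control channels and transport times $h_1>\dots>h_m$. For general in-domain couplings, they use backstepping to give every channel the slowest delay $h_1$. They keep separate delays when the channels of the target system decouple. They point out that the resulting variance bound depends on the decoupling strategy, and they leave open the use of the faster channels in the coupled case, which creates distributed delays. How much an arbitrary controller can gain, and how this depends on the couplings, is thus not known.

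Several lines of work are close to this question. Optimal $H_2$ control with several discrete delays is solved in [7]. Performance limits are expressed through the inner factor of a given plant in [8, 9], and we use this projection viewpoint. Hu and Olive [10] find the extreme values of the minimal null control *time* over all in-domain couplings. We ask their question for the variance, where to our knowledge it has not been addressed.

We obtain three results for the long-run average cost, under Assumption 2.1 below.

- We characterize the closure of the set of optimal costs over all continuous couplings by a matrix ODE on $[0,1]$ (Theorem 4.1). This gives the best lower bound valid for all couplings and all adapted controls.
- We decide when the slowest-delay cost can be improved (Theorem 4.3). Suppose that the SDE does not feed back into the PDE. With scalar noise, as in [1], some couplings make this cost nearly optimal, while others nearly allow the cost of the fastest delay. With vector noise, the slowest-delay cost can be improved uniformly in the couplings exactly when an explicit rational matrix has rank at least two.
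- Still without this feedback, we solve two fully actuated examples in closed form (Theorems 5.1 and 5.2).

The main step is to show that the signals which a coupled PDE can deliver are exactly those of a lossless line whose local delay matrix is majorized by $(h_1,\dots,h_m)$. It relies on an extraction of elementary inner factors in the manner of Potapov [11]. The converse uses rapidly rotating couplings, an averaging idea known from spun optical fibers [12].

Section 2 states the problem, and Section 3 describes the signals delivered by the PDE. Section 4 determines the range of the cost, and Section 5 treats the examples. The longer proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Notations

Let $W$ be a $d$-dimensional Wiener process with respect to a filtration $\mathcal F$. Let $m\ge2$. Given velocities $0<\mu_1<\dots<\mu_m$, we set
$$h_i=1/\mu_i,\qquad \tau=h_1,\qquad H_0=\operatorname{diag}(h_1,\dots,h_m),\qquad \mathcal H=L^2(0,\tau;\mathbb R^m).$$
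We write $\delta_a$ for the Dirac mass at $a$, with $\delta=\delta_0$, and $e_A$ for the function $t\mapsto e^{At}$ on $t\ge0$.

A *filter* is the convolution with a locally finite matrix measure on $[0,\infty)$. By causality, filters also act on signals restricted to $[0,\tau]$. The $m\times m$ filters whose atom at $0$ is invertible form a group $\mathcal G$, by a Neumann series in an exponentially weighted norm. The filter $D=\operatorname{diag}(\delta_{h_i})$ delays channel $i$ by $h_i$.

For closed subspaces of $\mathcal H$, $E_k\to E$ means strong convergence of the orthogonal projections. Suppose that $G_k,G\in\mathcal G$, that $G_k\to G$ and $G_k^*\to G^*$ strongly on $\mathcal H$, and that the $G_k^{-1}$ are uniformly bounded. Then
$$E_k\to E\quad\Longrightarrow\quad G_kE_k\to GE. \tag{1}$$
Indeed, each vector of $GE$ is a limit of vectors of $G_kE_k$, and each vector of $(GE)^\perp=(G^*)^{-1}E^\perp$ is a limit of vectors of $(G_kE_k)^\perp$.

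Finally, $\mathcal K$ is the set of symmetric $m\times m$ matrices whose spectrum is majorized by $(h_1,\dots,h_m)$. This means that the sum of the $i$ largest eigenvalues is at most $h_1+\dots+h_i$, with equality for $i=m$. By Rado's theorem [14] and the spectral theorem, $\mathcal K$ is the convex hull of $\{O^TH_0O: O\in SO(m)\}$.

### 2.2. Equations

We study the system of [1], started from rest:
$$
\begin{cases}
dX=(AX+Bv(t,0))\,dt+\sigma\,dW_t,\\
u_t+\Lambda^+u_x=\Sigma^{++}(x)u+\Sigma^{+-}(x)v,\\
v_t-\Lambda^-v_x=\Sigma^{-+}(x)u+\Sigma^{--}(x)v,\\
u(t,0)=Qv(t,0)+MX(t),\qquad v(t,1)=Ru(t,1)+V(t).
\end{cases}\tag{2}
$$
Here $x\in[0,1]$, $X\in\mathbb R^N$, $\Lambda^-=H_0^{-1}$ and $\Lambda^+=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1<\dots<\lambda_n$. The matrix $\sigma\in\mathbb R^{N\times d}$ is constant. A *coupling* $\Sigma$ consists of four continuous matrix functions, with $\Sigma^{++}$ and $\Sigma^{--}$ having zero diagonal as in [1].

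The control $V$ is any progressively measurable process that is square integrable on bounded time intervals. Solutions are understood pathwise along characteristics, as in [10, Section 2]. Existence, uniqueness and causality follow from the usual fixed-point argument. We write $y=v(\cdot,0)$.

### 2.3. Objective

We use the long-run average of the cost in [1, Section 2.3], with constant weights $Q_c$ and $R_c$:
$$J(\Sigma)=\inf_V\ \liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(X^TQ_cX+y^TR_cy\big)\,dt.$$
Replacing $V$ by $V-\mathbb E V$ centers all signals, so second moments may be read as variances.

**Assumption 2.1.** The pair $(A,B)$ is controllable, $Q_c\succ0$, and one of the following holds:

- **(R)** $R_c\succ0$;
- **(V)** $R_c=0$, and $B$ is square and invertible.

In case (R), let $P_0\succ0$ solve $A^TP_0+P_0A-P_0BR_c^{-1}B^TP_0+Q_c=0$, and set $C=R_c^{-1/2}B^TP_0$. In case (V), set $P_0=0$ and $C=Q_c^{1/2}$. The optimal cost under a single input delay $h$ is then (cf. [3, 4])
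$$j(h)=\operatorname{tr}\,\sigma^T\Big(P_0+\int_0^he^{A^Tt}C^TCe^{At}dt\Big)\sigma .$$
For $M=0$, the best cost available to the uniform-delay design of [1] is $j(h_1)$.

Keeping all data other than $\Sigma$ fixed, we want to find
$$\mathcal I=\operatorname{cl}\{J(\Sigma):\Sigma\text{ a coupling}\}.$$

## 3. Signals Delivered by the PDE

### 3.1. An input–output normal form

The next lemma is an input–output version of the backstepping normal form of [13]. Appendix A.1 gives a direct proof.

**Lemma 3.1.** *For every coupling there are $G,L\in\mathcal G$ and $\kappa\in L^1_{\rm loc}(\mathbb R_+;\mathbb R^{m\times n})$ such that the PDE, started from rest with arbitrary inputs $u(\cdot,0)$ and $v(\cdot,1)$, satisfies*
$$y=\kappa*u(\cdot,0)+GDL\,v(\cdot,1). \tag{3}$$
*Moreover, $w=(v,u)$ satisfies $w(\cdot,x)=\Phi_x*w(\cdot,0)$, where the $\Phi_x$ are compactly supported measures on $\mathbb R$ of uniformly bounded total variation.*

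Let $\kappa\in L^1=L^1(0,\tau;\mathbb R^{m\times n})$ and let $E\subset\mathcal H$ be a closed subspace. We say that $(\kappa,E)$ *represents* $\Sigma$ if, for each $u(\cdot,0)$, the outputs $y|_{[0,\tau]}$ obtained as $v(\cdot,1)$ varies form the set $\kappa*u(\cdot,0)+E$. By Lemma 3.1, every coupling is represented by a pair $(\kappa,GD\mathcal H)$.

### 3.2. A deterministic problem

For $\xi\in\mathbb R^N$ and $y\in\mathcal H$, let $\dot X=AX+By$ with $X(0)=\xi$, and put $e=CX+R_c^{1/2}y$. Define the symmetric matrix $P(\kappa,E)$ by
$$\xi^TP(\kappa,E)\xi=\inf\big\{\|e\|_{\mathcal H}^2:\ y-\kappa*(Qy+MX)\in E\big\}. \tag{4}$$
If $(\kappa,E)$ represents $\Sigma$, the constraint describes exactly the noise-free trajectories of (2) with $X(0)=\xi$ and the PDE initially at rest. The matrix then depends only on $\Sigma$, and we denote it by $P_\Sigma$.

**Lemma 3.2.** *Under Assumption 2.1, $J(\Sigma)=\operatorname{tr}\sigma^T(P_0+P_\Sigma)\sigma$. This value is approached by controls for which $X(t)$, $u(t,x)$, $v(t,x)$ and $V(t)$ have second moments bounded in $(t,x)$.*

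*Proof.* See Appendix A.2. ∎

### 3.3. Lossless lines

Let $H$ be a measurable symmetric matrix function on $[0,1]$ with $0\preceq H\preceq\tau I$. We call $z_x=H(x)z_t$ a *lossless line*. Its transfer function from $z(\cdot,1)$ to $z(\cdot,0)$ is
$$\Theta_H(s)=\Psi(1,s)^{-1},\qquad \Psi_x=sH(x)\Psi,\quad\Psi(0,s)=I.$$
For $\operatorname{Re}s\ge0$ we have $|\zeta|\le|\Psi(1,s)\zeta|\le e^{\tau\operatorname{Re}s}|\zeta|$. Hence $\Theta_H$ is a causal isometry of $L^2(\mathbb R_+)$, and $e^{-s\tau}\Theta_H^{-1}$ is causal and bounded. It follows that
$$\Theta_HL^2(\mathbb R_+)=E_H\oplus L^2(\tau,\infty),$$
where $E_H=\Theta_H\mathcal H$ is closed in $\mathcal H$.

The map $H\mapsto E_H$ is continuous for weak-$*$ convergence. Indeed, $\Psi(1,s)$ converges for each $s$, by the Arzelà–Ascoli theorem and uniqueness for the ODE. Dominated convergence on the imaginary axis then gives strong convergence of $\Theta_H$, of $\Theta_H^*$, and of the projection $\Theta_H\Theta_H^*$. In particular, the family
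$$\mathfrak E=\{E_H:\ H(x)\in\mathcal K\text{ a.e.}\}$$
is compact.

Some lossless lines are PDEs of the form (2). Let $O:[0,1]\to SO(m)$ be smooth with $O(0)=I$, and take
$$\Sigma^{--}=-\Lambda^-O'O^T,\qquad \Sigma^{++}=0,\quad\Sigma^{+-}=0,\quad\Sigma^{-+}=0. \tag{5}$$
The diagonal of $\Sigma^{--}$ vanishes because $O'O^T$ is skew-symmetric. The variable $z=O^Tv$ solves $z_x=O^TH_0O\,z_t$, so this coupling is represented by $(0,E_{O^TH_0O})$. Let $\mathfrak E_0\subset\mathfrak E$ be the family of these subspaces.

**Theorem 3.3.** *We have*
$$\mathfrak E_0\subset\{GD\mathcal H:G\in\mathcal G\}\subset\mathfrak E=\operatorname{cl}\mathfrak E_0 .$$
*Consequently, $G\mathfrak E=\mathfrak E$ for every $G\in\mathcal G$.*

*Proof.* The main point is the second inclusion. We cut $D$ into many short delays and move them through $G$ one at a time. Each becomes a delay along an orthogonal projection of unchanged rank, and these ranks give the majorization. Appendix A.3 contains the complete argument. ∎

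The kernel $\kappa$ can be chosen independently of the line.

**Lemma 3.4.** *Every pair $(\kappa,E)$ with $\kappa\in C^\infty([0,\tau];\mathbb R^{m\times n})$ and $E\in\mathfrak E_0$ represents a coupling.*

*Proof.* We start from the coupling (5) associated with $E$ and change only $\Sigma^{-+}$. Extend the $j$-th column $\kappa_j$ of $\kappa$ smoothly to $\mathbb R$. Using $\Phi_x$, let $\phi^j$ be the $C^1$ solution on $\mathbb R\times[0,1]$ of
$$\phi_t-\Lambda^-\phi_x=\Sigma^{--}\phi,\qquad\phi(\cdot,0)=\kappa_j .$$
Define the $j$-th column of $\Sigma^{-+}(x)$ to be $b_j(x)=(I+\Lambda^-/\lambda_j)\,\phi^j(x/\lambda_j,x)$. The truncation $\tilde\phi^j=\phi^j\mathbf 1_{t>x/\lambda_j}$ satisfies
$$\tilde\phi^j_t-\Lambda^-\tilde\phi^j_x-\Sigma^{--}\tilde\phi^j=b_j(x)\,\delta(t-x/\lambda_j).$$
Since $u_j(t,x)=u_j(t-x/\lambda_j,0)$, the function $v-\sum_j\tilde\phi^j*u_j(\cdot,0)$ solves the homogeneous equation from rest. Its trace at $x=1$ is arbitrary as $v(\cdot,1)$ varies. Its trace at $x=0$, which is $y-\kappa*u(\cdot,0)$, therefore ranges over $E$. ∎

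## 4. Range of the Optimal Cost

### 4.1. A control problem in the space variable

For measurable $H:[0,1]\to\mathcal K$ and $F\in L^1(0,1;\mathbb R^{m\times n})$, let $\Pi(x)\in\mathbb R^{m\times N}$ solve
$$\Pi'=H(x)\big(\Pi A+F(x)M\big),\qquad\Pi(0)=C, \tag{6}$$
and set
$$\mathcal P(H,F)=\int_0^1\Pi^TH\Pi\,dx .$$

**Theorem 4.1.** *Under Assumption 2.1,*
$$\operatorname{cl}\{P_\Sigma:\Sigma\text{ a coupling}\}=\operatorname{cl}\{\mathcal P(H,F):H,F\}.$$
*In particular, $\mathcal I$ is the closed interval $\operatorname{cl}\{\operatorname{tr}\sigma^T(P_0+\mathcal P(H,F))\sigma\}$. If $M=0$, the set of matrices $\mathcal P(H,F)$ is compact, and the couplings (5) already give a dense subset of it.*

*Proof.* **Step 1: from couplings to pairs.** Put $\mathcal N=Q\delta+Me_AB$ and $G_\kappa=(I\delta-\kappa*\mathcal N)^{-1}\in\mathcal G$. The constraint in (4) reads
$$y\in\tilde q*Me_A\xi+G_\kappa E,\qquad \tilde q=G_\kappa*\kappa .$$
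The map $\kappa\mapsto\tilde q$ is a continuous bijection of $L^1$, with inverse $\tilde q\mapsto(I\delta+\tilde q*\mathcal N)^{-1}*\tilde q$.

We next express $e$ through a filter $G_c\in\mathcal G$.

- In case (R), $e=Ce_A\xi+G_cy$ with $G_c=R_c^{1/2}\delta+Ce_AB$. We set $q=G_c*\tilde q$.
- In case (V), $e=Ce_A\xi+G_c(1*y)$ with $G_c=CB\delta+CAe_AB$. We set $q=1*G_c*\tilde q$.

The integration $y\mapsto1*y$ commutes with $\Theta_H$ and has dense range. It therefore maps each member of $\mathfrak E$ onto a dense subspace of itself. Define
$$f_q=Ce_A+q*Me_A,\qquad \xi^T\Delta(q,E)\xi=\operatorname{dist}^2(f_q\xi,E).$$
In both cases we obtain, for $E\in\mathfrak E$,
$$P(\kappa,E)=\Delta(q,G_cG_\kappa E). \tag{7}$$

The map $\Delta$ is continuous on $L^1\times\mathfrak E$, and by (1) so is $P$. Every coupling is represented by a pair in $L^1\times\mathfrak E$, by Lemma 3.1 and Theorem 3.3. A dense set of such pairs represent couplings, by Lemma 3.4. Finally, $q$ ranges over a dense subset of $L^1$, and for each $\kappa$ the space $G_cG_\kappa E$ ranges over all of $\mathfrak E$. Hence
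$$\operatorname{cl}\{P_\Sigma\}=\operatorname{cl}P(L^1\times\mathfrak E)=\operatorname{cl}\Delta(L^1\times\mathfrak E). \tag{8}$$

**Step 2: computing the distance.** For fixed $q$ and $F$, both $\Delta(q,E_H)$ and $\mathcal P(H,F)$ are weak-$*$ continuous in $H$. It thus suffices to show, for piecewise constant $H$, that they take the same values as $q$ and $F$ vary.

Extend $q$ to a locally integrable function on $\mathbb R_+$. Then $f=f_q$ solves $f'=fA+qM$ with $f(0)=C$. Suppose that $H=\sum_i\theta_ip_i$ on the first layer $[0,\ell]$, with spectral projections $p_i$ and eigenvalues $\theta_i>0$. Set
$$\Pi(x)=\sum_ip_if(\theta_ix),\qquad F(x)=\sum_ip_iq(\theta_ix),$$
$$f_1(t)=\sum_ip_if(t+\theta_i\ell),\qquad q_1(t)=\sum_ip_iq(t+\theta_i\ell).$$
Then (6) holds on the layer, and $f_1'=f_1A+q_1M$ with $f_1(0)=\Pi(\ell)$. The map $q\mapsto(F|_{[0,\ell]},q_1)$ is onto.

The layer delays the $i$-th eigenspace by $\theta_i\ell$. Splitting the integral at these times gives, for all $g\in L^2_{\rm loc}$,
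$$\|f\xi-e^{-s\ell H}g\|^2_{L^2(\mathbb R_+)}=\int_0^\ell\xi^T\Pi^TH\Pi\xi\,dx+\|f_1\xi-g\|^2_{L^2(\mathbb R_+)},$$
where both sides may be infinite. We repeat this on each layer and choose $g$ to cancel the last remainder. This yields
$$\inf_{g\in L^2_{\rm loc}}\|f\xi-\Theta_Hg\|^2_{L^2(\mathbb R_+)}=\xi^T\mathcal P(H,F)\xi .$$
The left side equals $\operatorname{dist}^2(f\xi,E_H)$, because $\Theta_HL^2_{\rm loc}$ contains every signal supported in $[\tau,\infty)$. Thus $\Delta(q,E_H)=\mathcal P(H,F)$, and every $F$ arises from some $q$.

**Step 3: remaining assertions.** The set of pairs $(H,F)$ is convex and $\mathcal P$ is continuous along segments, so $\mathcal I$ is an interval. If $M=0$, then $F$ and $q$ play no role, and compactness follows from weak-$*$ continuity. The couplings (5) give the matrices $\Delta(0,G_cE)$ with $E\in\mathfrak E_0$, and $G_c\mathfrak E_0$ is dense in $\mathfrak E$. ∎

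**Remark 4.2.** The range does not depend on $\Lambda^+$, $Q$ or $R$, and it depends on $M$ only through $\ker M$. The input $H$ describes how the channels share their delays. The input $F$ describes the part of $MX$ that the couplings send back to the SDE before the controller can act.

### 4.2. The slowest and the fastest delay

In the next statement, ranks and spans are taken over the field of rational functions in $s$.

**Theorem 4.3.** *Let Assumption 2.1 hold.*

*(i) If $Me^{At}\sigma\equiv0$, for instance if $M=0$, then $\mathcal I\subset[j(h_m),j(h_1)]$. For $h\in\{h_m,h_1\}$,*
$$j(h)\in\mathcal I\iff\operatorname{rank}\,Ce^{Ah}(sI-A)^{-1}\sigma\le1 .$$

*(ii) Otherwise, $\mathcal I$ is an unbounded subinterval of $[j(0),\infty)$. It contains $j(0)$ if and only if the rows of $C(sI-A)^{-1}\sigma$ lie in the span of the rows of $M(sI-A)^{-1}\sigma$.*

*Proof.* See Appendix A.4. ∎

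These rank conditions hold automatically when $\sigma$ has a single column.

**Corollary 4.4.** *Let Assumption 2.1 hold and let $d=1$. Then $\mathcal I=[j(h_m),j(h_1)]$ if $Me^{At}\sigma\equiv0$, and $\mathcal I=[j(0),\infty)$ otherwise.*

For $M=0$, this settles how far the uniform-delay design of [1] can be improved. With scalar noise, no cost below $j(h_1)$ can be guaranteed for all couplings, even by controllers tailored to each coupling. If the rank at $h=h_1$ is at least two, there is one $\varepsilon>0$ such that $J(\Sigma)\le j(h_1)-\varepsilon$ for every coupling.

## 5. Examples

In this section $M=0$ and case (V) holds, so that $N=m$ and the cost is a pure variance. We write $\bar h=\frac1m\sum_ih_i$.

### 5.1. Scalar drift

**Theorem 5.1.** *Assume (V), $M=0$ and $A=aI$, and let $\varphi(\theta)=\int_0^\theta e^{2at}dt$. Then*
$$\operatorname{cl}\{P_\Sigma\}=\{C^T\varphi(Y)C:\ Y\in\mathcal K\}.$$
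*If moreover $Q_c=\sigma=I$, the endpoints of $\mathcal I$ are $m\varphi(\bar h)$ and $\sum_i\varphi(h_i)$.*

*Proof.* A constant $H=Y$ gives $\mathcal P=C^T\varphi(Y)C$. Conversely, let $H$ be arbitrary. For $a=0$, take $Y=\int_0^1H$.

For $a\ne0$, we have $\Pi=\Psi(\cdot,a)C$ and $(\Psi^T\Psi)_x=2a\Psi^TH\Psi$. Hence $\mathcal P=C^T\varphi(Y)C$, where $Y$ is the symmetric matrix with $e^{2aY}=\Psi(1,a)^T\Psi(1,a)$. Let $s_i$ denote the sum of the $i$ largest eigenvalues. Grönwall's inequality for the $i$-th exterior power of $\Psi$ gives
$$s_i(aY)\le\int_0^1s_i(aH)\,dx\le s_i(aH_0),$$
with equalities for $i=m$ by Liouville's formula. Thus $Y\in\mathcal K$.

The spectrum of $Y$ majorizes $(\bar h,\dots,\bar h)$ and is majorized by $(h_1,\dots,h_m)$. Since $\varphi$ is convex or concave, the last claim follows from Karamata's inequality [14]. ∎

The couplings can therefore replace the transport times by any majorized family of effective delays, up to closure, and by no other. For $a=0$ and $Q_c=\sigma=I$, we get $J(\Sigma)=\sum_ih_i$ for every coupling. This identity is a delay analogue of the trace formula for nonminimum-phase zeros in [8].

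### 5.2. A noisy oscillator

Let $S=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Let $\mathbf K(k)$ and $\mathbf E(k)$ be the complete elliptic integrals of the first and second kind with modulus $k$.

**Theorem 5.2.** *Assume (V), $M=0$, $m=2$, $Q_c=\sigma=I$ and $A=\omega S$ with $\omega>0$. Let $k\in(0,1)$ solve $k\mathbf K(k)=\omega(h_1-h_2)$. Then*
$$\mathcal I=\Big[h_1+h_2-\frac{\mathbf K(k)-\mathbf E(k)}{\omega},\ \ h_1+h_2+\frac{\mathbf K(k)-\mathbf E(k)}{\omega}\Big]\subset(2h_2,2h_1).$$

*Proof.* See Appendix A.5. ∎

Without couplings, the fast input alone controls this oscillator, so the fixed-time variance bound of [1, Section 4] equals $2h_2$. Theorem 5.2 shows that no coupling and no controller can maintain this value on average, although $B$ is invertible. This is consistent with [1, Section 5], where all blocks of the Kalman form are scalar. It shows that invertibility of $B$ cannot replace that hypothesis.

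The table evaluates both theorems for $h_1=1$, $h_2=0.5$ and $Q_c=\sigma=I$.

| $A$ | $j(h_2)$ | $\mathcal I$ | $j(h_1)$ |
|---|---|---|---|
| $0$ | $1$ | $\{1.5\}$ | $2$ |
| $0.4\,I$ | $1.230$ | $[2.055,\ 2.147]$ | $3.064$ |
| $\omega S$, $\omega\approx2.622$ ($k^2=1/2$) | $1$ | $[1.308,\ 1.692]$ | $2$ |

## 6. Conclusion

Under Assumption 2.1, we have reduced the range of the optimal long-run cost over all in-domain couplings to the matrix ODE (6). The transport velocities enter only through a majorization constraint. This identifies when the slowest-delay design is best possible in the worst case and when it can be uniformly improved.

Our statements concern closures and place no bound on the size of the couplings. The controls have full information, and we make no claim about their robustness to delays. The range under a bound on the couplings, or under partial observation, is not addressed here.

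## Appendix

### A.1. Proof of Lemma 3.1

**Solving in the space variable.** Extend $w=(v,u)$ by zero to $t<0$. The PDE reads $w_x=\tilde\Lambda w_t+\tilde\Sigma(x)w$. Here $\tilde\Sigma$ has zero diagonal, and the entries of
$$\tilde\Lambda=\operatorname{diag}(\vartheta_i)=\operatorname{diag}(h_1,\dots,h_m,-1/\lambda_1,\dots,-1/\lambda_n)$$
are distinct. Let $\Xi_x=\operatorname{diag}(\delta_{-\vartheta_ix})$. Integrating along characteristics from $x=0$ and iterating gives $w(\cdot,x)=\Phi_x*w(\cdot,0)$, where
$$\Phi_x=\Xi_x+\sum_{r\ge1}\int_{0<x_1<\dots<x_r<x}\Xi_{x-x_r}*\tilde\Sigma(x_r)\Xi_{x_r-x_{r-1}}*\cdots*\tilde\Sigma(x_1)\Xi_{x_1}\,dx_1\cdots dx_r .$$

The $r$-th term is supported in $[-h_1,1/\lambda_1]$ and has total variation at most $c^r/r!$. Each of its entries is a finite sum of images of bounded densities on the simplex under affine maps. These maps are nonconstant, because $\tilde\Sigma$ has zero diagonal and the $\vartheta_i$ are distinct. Hence $\Phi_x-\Xi_x\in L^1(\mathbb R)$.

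**Support of the minors.** The Laplace transform solves $\partial_x\hat\Phi=(s\tilde\Lambda+\tilde\Sigma)\hat\Phi$. Let $k\le m$ and $\eta_k=h_1+\dots+h_k$. Every sum of $k$ distinct $\vartheta_i$ is at most $\eta_k$. Grönwall's inequality for the $k$-th exterior power therefore bounds the $k\times k$ minors of $\hat\Phi_1$ by $c\,e^{\eta_k\operatorname{Re}s}$ on $\operatorname{Re}s\ge0$.

By the Paley–Wiener theorem, the $k\times k$ convolution minors of $\Phi_1$ are supported in $[-\eta_k,\infty)$. Since $\Phi_1$ is diagonal modulo $L^1$, the nonprincipal minors are in $L^1$. The leading principal minor is $\pi_k=\delta_{-\eta_k}*(\delta+g_k)$ with $g_k\in L^1(\mathbb R_+)$.

**Elimination.** Each $\pi_k$ is invertible in the commutative ring of locally finite measures with support bounded below. Put $\pi_0=\delta$. Gaussian elimination factors the first $m$ rows of $\Phi_1$ as
$$L_0*\operatorname{diag}(\pi_k*\pi_{k-1}^{-1})*(U_v\ \ U_u),$$
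with $L_0$ lower unitriangular and $U_v$ upper unitriangular.

The entries of $U_u$ and the off-diagonal entries of $L_0$ and $U_v$ are either zero or nonprincipal $k\times k$ minors divided by $\pi_k$. They therefore belong to $L^1_{\rm loc}(\mathbb R_+)$. The middle factor is a diagonal element of $\mathcal G$ times $D^{-1}$. Thus, for some $L\in\mathcal G$,
$$U_vy+U_uu(\cdot,0)=DL\,v(\cdot,1).$$
Taking $G=U_v^{-1}$ and $\kappa=-G*U_u$ gives (3). ∎

### A.2. Proof of Lemma 3.2

Along any solution of $\dot X=AX+By$ with $X(0)=\xi$, completing the square gives
$$\int_0^\tau(X^TQ_cX+y^TR_cy)\,dt+X(\tau)^TP_0X(\tau)=\xi^TP_0\xi+\|e\|_{\mathcal H}^2. \tag{9}$$

**Lower bound.** Fix $\varepsilon\in(0,1)$. In case (R), the delay-free finite-horizon LQ value converges to $P_0\succ0$. Hence there is $t_\varepsilon$ such that the cost of any trajectory on $[\tau,t_\varepsilon]$ is at least $(1-\varepsilon)X(\tau)^TP_0X(\tau)$. In case (V) this is trivial. By (9), every noise-free trajectory satisfying the constraint in (4) costs at least $(1-\varepsilon)\xi^T(P_0+P_\Sigma)\xi$ on $[0,t_\varepsilon]$.

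Now fix a control. For an adapted square-integrable process $Z$, let $\int_0^tk_Z(t,s)\,dW_s$ be the orthogonal projection of $Z(t)$ onto the Wiener integrals with deterministic integrands. This projection does not increase weighted second moments, and it commutes with deterministic convolutions in $t$.

Apply it to (3) and to $X(t)=\int_0^te^{A(t-s)}\sigma\,dW_s+(e_AB*y)(t)$. For almost every $s$, the $j$-th columns of $t\mapsto(k_X,k_y)(s+t,s)$ then form a noise-free trajectory that satisfies the constraint in (4). Its initial state is the $j$-th column $\sigma_j$ of $\sigma$. Itô's isometry and Fubini's theorem give
$$\mathbb E\int_0^T(X^TQ_cX+y^TR_cy)\,dt\ge(T-t_\varepsilon)(1-\varepsilon)\operatorname{tr}\sigma^T(P_0+P_\Sigma)\sigma .$$
Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$.

**Upper bound.** For $\xi=\sigma_j$, choose $y$ on $[0,\tau]$ nearly optimal in (4). After time $\tau$, use $y=-R_c^{-1}B^TP_0X$ in case (R), and $y=-B^{-1}(A+\gamma I)X$ with $\gamma$ large in case (V). By (9), the total cost is arbitrarily close to $\xi^T(P_0+P_\Sigma)\xi$.

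The $i$-th component of $G^{-1}(y-\kappa*(Qy+MX))$ vanishes on $[0,h_i]$. Hence (3) holds for some $v(\cdot,1)\in L^2_{\rm loc}(\mathbb R_+)$, and the control $V^j=v(\cdot,1)-Ru(\cdot,1)$ produces this trajectory. Since $X,y\in L^2(\mathbb R_+)$, Lemma 3.1 bounds $w(\cdot,x)$ in $L^2(\mathbb R_+)$ uniformly in $x$. In particular, $V^j\in L^2(\mathbb R_+)$.

Set $V(t)=\sum_j\int_0^tV^j(t-s)\,dW^j_s$. By linearity and the stochastic Fubini theorem, every signal of (2) is the same stochastic convolution of its noise-free responses. By Itô's isometry, all second moments are bounded, and the expected running cost converges to the sum of the $d$ deterministic costs. ∎

### A.3. Proof of Theorem 3.3

**First inclusion.** Apply Lemma 3.1 to the coupling (5), with $u(\cdot,0)=0$.

**Density of $\mathfrak E_0$.** A $\mathcal K$-valued function is a weak-$*$ limit of its averages on small cells. Each average is a convex combination of matrices $O^TH_0O$. Subdividing each cell in the corresponding proportions gives weak-$*$ approximations $O(x)^TH_0O(x)$ with $O$ piecewise constant. Since $SO(m)$ is connected, we can make $O$ smooth, with $O(0)=I$, by changing it on a set of arbitrarily small measure. Continuity of $H\mapsto E_H$ and compactness of $\mathfrak E$ give $\operatorname{cl}\mathfrak E_0=\mathfrak E$.

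**Second inclusion.** Fix $G=G_0\delta+\nu\in\mathcal G$, where $\nu$ has no atom at $0$. Only the restriction of $\nu$ to $[0,\tau]$ matters, and we discard the rest. Let $I_k$ be the projection onto the first $k$ coordinates. Put $c_k=h_k-h_{k+1}$, with $h_{m+1}=0$, so that $H_0=\sum_kc_kI_k$.

*Discretization.* For a large integer $r$, let $n_k=\lfloor rc_k\rfloor$ and $\varepsilon=r^{-2}$, and let $z$ denote the delay by $\varepsilon$. Define
$$G_r=G_0+\sum_{j\ge1}\nu\big(((j-1)\varepsilon,j\varepsilon]\big)z^j,\qquad D_r=\Big[\prod_{k=1}^m(I-I_k+zI_k)^{n_k}\Big]^r .$$
The filter $D_r$ delays channel $i$ by $\sum_{k\ge i}n_k/r\to h_i$, so $D_r\mathcal H\to D\mathcal H$.

By continuity of translations, $G_r$ and $G_r^*$ converge strongly to $G$ and $G^*$. Choose $c>0$ with $\int e^{-ct}\,d|G_0^{-1}\nu|\le\frac12$. Moving mass to the right preserves this inequality, so the $G_r^{-1}$ are uniformly bounded on $\mathcal H$. By (1),
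$$G_rD_r\mathcal H\to GD\mathcal H. \tag{10}$$

*Exchange step.* Let $\Gamma$ be a matrix polynomial in $z$ with $\Gamma(0)$ invertible. Let $p$ be the orthogonal projection with kernel $\Gamma(0)\ker I_k$. It has rank $k$. Set
$$\Gamma_1=(I-p+z^{-1}p)\,\Gamma\,(I-I_k+zI_k).$$
The coefficient of $z^{-1}$ is $p\Gamma(0)(I-I_k)=0$, so $\Gamma_1$ is a polynomial. Also $\det\Gamma_1=\det\Gamma$, so $\Gamma_1(0)$ is invertible. We have obtained
$$\Gamma\,(I-I_k+zI_k)=(I-p+zp)\,\Gamma_1 .$$

Start from $\Gamma=G_r$ and apply this step to each factor of $D_r$, from left to right. The final polynomial is invertible on $\mathcal H$. Therefore
$$G_rD_r\mathcal H=\Big[\prod_j(I-p_j+zp_j)\Big]\mathcal H .$$
The projections $p_j$ come in $r$ consecutive groups of size $n_*=\sum_kn_k\le r\tau$. Each group contains exactly $n_k$ projections of rank $k$.

*The lossless line.* Cut $[0,1]$ into $rn_*$ equal layers, and put $H_r=(n_*/r)p_j$ on the $j$-th layer. Then $0\preceq H_r\preceq\tau I$. The $j$-th layer has transfer function $e^{-s\varepsilon p_j}=I-p_j+zp_j$. Hence $G_rD_r\mathcal H=E_{H_r}$.

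Each group occupies a cell of length $1/r$. The average of $H_r$ on this cell is $\frac1r\sum p_j$, where the sum runs over the group. Add to this average the matrix $\sum_k(c_k-n_k/r)I_k$, which is $O(1/r)$. The result is a nonnegative combination of orthogonal projections in which those of rank $k$ have total weight $c_k$. By Ky Fan's inequality [14], the sum of its $i$ largest eigenvalues is at most
$$\sum_kc_k\min(i,k)=h_1+\dots+h_i,$$
with equality for $i=m$. It thus belongs to $\mathcal K$.

The difference between $H_r$ and its cell averages tends to zero weak-$*$. Since $\mathcal K$ is closed and convex, a subsequence of $H_r$ converges weak-$*$ to a $\mathcal K$-valued function $H$. By (10), $GD\mathcal H=E_H\in\mathfrak E$.

**Invariance.** The family $\{GD\mathcal H\}$ is invariant under the group $\mathcal G$. By (1), so is its closure $\mathfrak E$. ∎

### A.4. Proof of Theorem 4.3

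For a matrix function, let $\operatorname{dist}^2$ denote the sum of the squared distances of its columns. By (8) and Theorem 3.3,
$$\mathcal I=j(0)+\operatorname{cl}\big\{\operatorname{dist}^2(f_q\sigma,GD\mathcal H):\ q\in L^1,\ G\in\mathcal G\big\}. \tag{11}$$
All signals in $GD\mathcal H$ vanish on $[0,h_m]$.

**Lemma A.1.** *Let $T>0$, and let $\tilde D$ be a diagonal delay with exactly one zero delay. Let $g$ be an $m\times d$ matrix function whose Laplace transform $\hat g$ is rational and strictly proper. Then $\inf_{G\in\mathcal G}\operatorname{dist}(g,G\tilde DL^2(0,T))=0$ if and only if $\operatorname{rank}\hat g\le1$.*

*Proof.* Choose $\ell\in(0,T)$ below all positive delays. On $[0,\ell]$, a matrix with columns in $G\tilde DL^2$ has the form $\gamma*\phi^T$, where $\gamma$ is the column of $G$ for the undelayed channel. Its $2\times2$ convolution minors vanish on $[0,\ell]$, and this property passes to $L^2$ limits. If the infimum is zero, the minors of $g$ therefore vanish on $[0,\ell]$. They are analytic, so they vanish identically, and $\operatorname{rank}\hat g\le1$.

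Conversely, the case $g=0$ is trivial, so let $\hat g$ have rank one. Choose an entry $\hat g_{ij}$ with the slowest decay at infinity, and let $\hat\gamma$ be column $j$ of $\hat g$ divided by $\hat g_{ij}$. Then $\hat\gamma$ is proper, $\hat\gamma(\infty)\ne0$, and $\hat g$ is the product of $\hat\gamma$ and row $i$ of $\hat g$. Complete $\gamma$ by atoms at $0$ to an element $G\in\mathcal G$, with $\gamma$ in the undelayed position. The columns of $g$ then lie in $G\tilde DL^2(0,T)$. ∎

**Proof of (i).** Here $f_q\sigma=Ce_A\sigma$ for all $q$. Its squared distance in (11) lies between its squared norms on $[0,h_m]$ and on $[0,h_1]$. This gives the inclusion.

The lower endpoint is approached exactly when $Ce_A\sigma$ can be approximated on $[h_m,\tau]$ from the spaces $GD\mathcal H$. After a time shift, this is Lemma A.1 with delays $h_i-h_m$ and $g(t)=Ce^{A(h_m+t)}\sigma$.

The upper endpoint is approached exactly when $Ce_A\sigma$ can be approximated from the spaces $(GD\mathcal H)^\perp=(G^*)^{-1}(D\mathcal H)^\perp$. The time reversal $t\mapsto\tau-t$ turns $G^*$ into the filter $G^T$. It turns $(D\mathcal H)^\perp$ into $\tilde D\mathcal H$, with delays $h_1-h_i$. Lemma A.1 applies to $g(t)=Ce^{A(h_1-t)}\sigma$. Its transform $Ce^{Ah_1}(sI+A)^{-1}\sigma$ has the same rank as $Ce^{Ah_1}(sI-A)^{-1}\sigma$.

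**Proof of (ii).** By analyticity, $Me_A\sigma$ is not identically zero on $[0,h_m]$. Some constant $q$ therefore makes $q*Me_A\sigma$ nonzero there. Scaling $q$ shows that (11) is unbounded.

Let $\rho$ be the rank of $M(sI-A)^{-1}\sigma$. If $j(0)\in\mathcal I$, then $f_{q_k}\sigma\to0$ in $L^2(0,h_m)$ for some sequence $q_k$. Consider a convolution minor of order $\rho+1$ built from one row of $Ce_A\sigma$ and $\rho$ rows of $Me_A\sigma$. It is unchanged if the first row is replaced by the same row of $f_{q_k}\sigma$, since all minors of order $\rho+1$ of $Me_A\sigma$ vanish. Hence it vanishes on $[0,h_m]$, and then identically. This gives the span condition.

Conversely, suppose that $C(sI-A)^{-1}\sigma=-\hat q(s)M(sI-A)^{-1}\sigma$ with $\hat q$ rational. Choose $l$ such that $\hat q_\varepsilon=(1+\varepsilon s)^{-l}\hat q$ is strictly proper. Then $q_\varepsilon\in L^1$, and $f_{q_\varepsilon}\sigma$ has transform
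$$\big(1-(1+\varepsilon s)^{-l}\big)\,C(sI-A)^{-1}\sigma .$$
The filters $(1+\varepsilon s)^{-l}$ form an approximate identity, so $f_{q_\varepsilon}\sigma\to0$ in $L^2(0,\tau)$. Hence $j(0)\in\mathcal I$. ∎

### A.5. Proof of Theorem 5.2

**Reduction.** Equip the plane of traceless symmetric $2\times2$ matrices with $\langle U,Z\rangle=\frac12\operatorname{tr}(UZ)$. On this plane, $SU=-US$, and $U\mapsto US$ is a quarter turn. The elements of $\mathcal K$ are $H=\bar hI+\frac{h_1-h_2}{2}U$ with $|U|\le1$.

Equation (6) reads $\Pi'=\omega H\Pi S$ with $\Pi(0)=I$. Since $\Pi S\Pi^T=(\det\Pi)S$,
$$(\Pi\Pi^T)'=\omega(\det\Pi)(HS-SH).$$
Put $T=\omega(h_1-h_2)$ and use the variable $t=Tx$. Then $Z=\Pi\Pi^T-I$ is traceless, and
$$\dot Z=(\det\Pi)\,US,\qquad(\det\Pi)^2=1-|Z|^2,\qquad \operatorname{tr}\mathcal P=h_1+h_2+\frac1\omega\int_0^T\langle U,Z\rangle\,dt .$$

**Bound.** The point $(Z,\det\Pi)$ follows a Lipschitz curve on the unit sphere. Its distance to the nearest pole, $\theta=\arcsin|Z|$, is therefore Lipschitz, with $\theta(0)=0$.

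Where $0<\theta<\pi/2$, differentiating $|Z|^2$ gives $|\dot\theta|\sin\theta=|\langle US,Z\rangle|$. Elsewhere $\dot\theta=0$ almost everywhere. Since $\langle U,Z\rangle^2+\langle US,Z\rangle^2\le\sin^2\theta$, we obtain $|\dot\theta|\le1$ and
$$|\langle U,Z\rangle|\le\sin\theta\,\sqrt{1-\dot\theta^2}\quad\text{a.e.}$$
Let $b=\max_{[0,T]}\sin\theta$. By the Cauchy–Schwarz inequality,
$$\sin\theta\,\sqrt{1-\dot\theta^2}+|\dot\theta|\sqrt{b^2-\sin^2\theta}\le b. \tag{12}$$
Integrating gives $\big|\int_0^T\langle U,Z\rangle\,dt\big|\le bT-g(b)$, where
$$g(b)=\int_0^{\arcsin b}\sqrt{b^2-\sin^2\theta}\,d\theta=\mathbf E(b)-(1-b^2)\mathbf K(b)$$
and $g(1)=1$ by continuity.

The derivative $g'(b)=b\mathbf K(b)$ increases from $0$ to $\infty$. Hence $bT-g(b)$ is largest at $b=k$, where it equals $\mathbf K(k)-\mathbf E(k)$. This value is less than $T$, which gives the inclusion in $(2h_2,2h_1)$.

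**Attainment.** Let $\theta$ increase from $0$ according to $\dot\theta=\sqrt{1-\sin^2\theta/k^2}$. It reaches $\arcsin k$ at time $k\mathbf K(k)=T$. Fix a sign, and let $Y(t)$ be a unit traceless symmetric matrix solving $\dot Y=\pm k^{-1}\cos\theta\;YS$. Set
$$U=\pm k^{-1}\sin\theta\;Y-\dot\theta\,YS .$$
Then $|U|=1$, and $Z=\sin\theta\,Y$ solves $\dot Z=\sqrt{1-|Z|^2}\,US$ with $Z(0)=0$. Since $|Z|\le k<1$, this is the unique solution, and hence the trajectory generated by $U$.

Along this trajectory, $\langle U,Z\rangle=\pm\sin\theta\sqrt{1-\dot\theta^2}$, and (12) is an equality with $b=k$. Both bounds are therefore attained in (6), and Theorem 4.1 concludes the proof. ∎
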